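\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Market clearing removes small divisors in a mean-field game price-formation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
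\maketitle

\begin{abstract}
We study a mean-field game price-formation model over long horizons, with a potential that is periodic in the asset level. Each agent moves like a forced pendulum, so one expects resonances to break the population into clusters. We show that, under a nondegeneracy condition, the outcome is decided by the regularity of the potential, and that roughness helps. If a higher derivative of the potential jumps at one point per period, as for the periodized quartic double well, then every slowly varying supply has an equilibrium whose trajectories foliate space-time. This is a KAM theorem with no Diophantine condition, and with no periodicity or decay in time. All finite-horizon prices and distributions approach this equilibrium at a polynomial rate. If the potential is $C^\infty$, an arbitrarily small fluctuation of the supply can collapse the population into finitely many clusters per period and open a bid--ask spread.
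\end{abstract}

\section{Introduction}

We consider the price-formation model of Gomes and Sa\'ude~\cite{GS} in the Lagrangian form of Wang, Wu Fung, and Nurbekyan~\cite{WWN}. An agent who holds $x$ units of an asset and faces the price $\omega$ solves
\begin{equation}\label{eq:agent}
\inf_{z(0)=x}\int_0^T\Big[\frac{\dot z(t)^2}{2}+V(z(t))+\omega(t)\dot z(t)\Big]dt+g(z(T)).
\end{equation}
We have normalized the coefficient of the trading cost to one. Initial holdings have a compactly supported, absolutely continuous law $\rho_0$. Let $Z(t)$ be the optimal trajectory of an agent drawn from $\rho_0$. Then $\omega$ is an \emph{equilibrium price} for the supply $Q$ if the market clears:
\begin{equation}\label{eq:clearing}
\E\,\dot Z(t)=Q(t)\quad\text{for a.e. }t\in(0,T).
\end{equation}
By~\cite[Theorem 3.3]{WWN}, an equilibrium price exists for every $Q\in L^2(0,T)$ as soon as $V,g$ have bounded first and second derivatives. No convexity is needed, and in the double-well experiments of~\cite[Section 5]{WWN} the agents gather into clusters.

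These hypotheses admit potentials with an infinite row of wells. \emph{Throughout, $V,g\in C^2(\R)$ are $1$-periodic, and the restriction of $V$ to $[0,1]$ belongs to $C^\infty([0,1])$.} Optimal trajectories then solve the forced pendulum equation
\begin{equation}\label{eq:pendulum}
\ddot z=V'(z)-\dot\omega(t).
\end{equation}
When the forcing is prescribed, an arbitrarily small resonant oscillation locks the minimizers onto a few orbits. In equilibrium, however, the forcing is selected by~\eqref{eq:clearing}. Our question is the following. \emph{Over a long horizon, does a slightly fluctuating supply still drive the agents into clusters, or does market clearing protect them from resonance?}

We start from a constant supply $q>0$. Define $E(q)>-\min V$, $p(q)$, and the \emph{profile} $H_q$ by
\begin{equation}\label{eq:profile}
\begin{gathered}
\frac1q=\int_0^1\frac{dz}{\sqrt{2(E(q)+V(z))}},\qquad p(q)=\int_0^1\sqrt{2(E(q)+V(z))}\,dz,\\
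qH_q'=\sqrt{2(E(q)+V(H_q))},\qquad H_q(0)=0.
\end{gathered}
\end{equation}
Then $H_q(\sigma+1)=H_q(\sigma)+1$. The price $-p(q)$ and the trajectories $H_q(\theta+qt)$ are an example of the following notion.

\begin{definition}
A \emph{foliated equilibrium} for a supply $Q\colon\R\to\R$ is a pair $\omega\in C^1(\R)$, $z\in C^2(\R^2)$ such that $z(t,\theta+1)=z(t,\theta)+1$, $z_\theta>0$, every $z(\cdot,\theta)$ solves~\eqref{eq:pendulum}, and
\begin{equation}\label{eq:foliated}
\int_0^1\dot z(t,\theta)\,d\theta=Q(t),\qquad \omega(t)=-\int_0^1\dot z(t,\theta)z_\theta(t,\theta)\,d\theta .
\end{equation}
\end{definition}

The second identity only fixes the additive constant in $\omega$. The trajectories of a foliated equilibrium are globally optimal (Lemma~\ref{lma:calibration}).

We call a rate $q>0$ \emph{nondegenerate} if no Fourier coefficient of the $1$-periodic function $H_q'$ vanishes. Next, either $V\in C^\infty(\R)$, or there is a least $m\geq3$ such that $V^{(m)}$ jumps at the integers. In the latter case we say that $V$ has a \emph{seam of order $m$}. The basic example is the quartic double well, restricted to the interval between its wells and repeated:
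\begin{equation}\label{eq:example}
V(z)=c\,z^2(1-z)^2\quad\text{for }z\in[0,1],\qquad c>0.
\end{equation}
It has a seam of order $3$, and its degenerate rates have no accumulation point in $(0,\infty)$ (Lemma~\ref{lma:profile}).

We denote by $\|\cdot\|_j$ the supremum of all derivatives of order at most $j$. It is taken over $\R$ for functions of $t$, and over the strip $\R\times[0,1]$ for functions of $(t,\sigma)$. Functions for which all these norms are finite form the space $C_b^\infty$. Our main result is as follows.

\begin{theorem}\label{thm:kam}
Let $V$ have a seam of order $m$, and let $K\subset(0,\infty)$ be a compact interval of nondegenerate rates. There are an integer $s=s(m)$ and constants $\epsilon_0,C>0$ such that every $Q\in C_b^\infty(\R)$ with values in $K$ and $\epsilon:=\|\dot Q\|_s\leq\epsilon_0$ has a foliated equilibrium $(\omega^Q,z^Q)$. It has the form $z^Q(t,\theta)=h(t,\theta+N(t))$ with $h\in C^m(\R^2)$, and
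\begin{equation}\label{eq:close}
\|h-H_{Q(t)}\|_{m+3}+\|\dot N-Q\|_{m+2}+\|\omega^Q+p(Q)\|_0\leq C\sqrt\epsilon .
\end{equation}
If $Q$ is $P$-periodic, then so is $\omega^Q$, and $z^Q(t+P,\theta)=z^Q\big(t,\theta+\int_0^PQ\,dt\big)$.
\end{theorem}

In the periodic case, the period map of~\eqref{eq:pendulum} thus has an invariant circle on which it is conjugate to the rotation by $\int_0^PQ\,dt$. This number may be rational or Liouville.

The foliated equilibrium attracts all others. Let $\rho(t)$ and $\rho^Q(t)$ be the laws on $\T=\R/\Z$ of $Z(t)$ and of $z^Q(t,\theta)$, with $\theta$ uniform on $[0,1]$. Let $\mathbf d_1$ be the Kantorovich distance on $\T$.

\begin{theorem}\label{thm:turnpike}
Let $V,K,Q$ be as in Theorem~\ref{thm:kam}, with $\epsilon_0$ small enough. For all $T\geq1$, all $\rho_0$, and all $\tilde Q\in L^2(0,T)$, every equilibrium price $\omega$ for the supply $\tilde Q$ satisfies
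\begin{equation}\label{eq:L2}
\int_0^T|\omega-\omega^Q|^2dt\leq C+C\int_0^T|\tilde Q-Q|^2dt.
\end{equation}
If $\tilde Q=Q$, then for all $t\in[0,T]$
\begin{equation}\label{eq:pointwise}
|\omega(t)-\omega^Q(t)|+\mathbf d_1(\rho(t),\rho^Q(t))\leq C\big(1+\min\{t,T-t\}\big)^{-1/(2m+2)^2}.
\end{equation}
The constant $C$ depends only on $V$, $K$, and $g$.
\end{theorem}

The density of $\rho^Q(t)$ is bounded above and below, so~\eqref{eq:pointwise} rules out lasting clusters. By~\eqref{eq:L2}, adding a constant $\eta$ to the supply moves the long-run average price by $O(|\eta|)$. Both conclusions fail when there is no seam.

\begin{theorem}\label{thm:smooth}
Let $V\in C^\infty(\R)$ and let $q$ be nondegenerate. For all $s\in\mathbb N$ and $\epsilon>0$ there are a smooth periodic supply $Q$ with $\|Q-q\|_s<\epsilon$, finitely many smooth curves $z_1,\dots,z_J$, and numbers $c_-<c_+$ such that the following holds for all $\rho_0$ and $g$.
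\begin{enumerate}
\item[(a)] The equilibrium trajectories $Z_T$ for the supply $Q$ and the horizon $T$ satisfy
\[
\lim_{T\to\infty}\frac1T\int_0^T\E\operatorname{dist}\big(Z_T(t),\{z_1(t),\dots,z_J(t)\}+\Z\big)dt=0.
\]
\item[(b)] For every $\eta>0$, the equilibrium prices $\omega_T^\pm$ for the supplies $Q\pm\eta$ satisfy
\[
\limsup_{T\to\infty}\frac1T\int_0^T\omega_T^+dt\leq c_-<c_+\leq\liminf_{T\to\infty}\frac1T\int_0^T\omega_T^-dt.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The mechanism can be seen at the constant price $-p(q)$. If the phases of the trajectories $H_q(\theta+qt)$ have density $\varrho$, the total demand is
\[
q\sum_{k\in\Z}(\widehat{H_q'})_k\,\hat\varrho_{-k}\,e^{2\pi ikqt}.
\]
Hence the market can absorb a fluctuation of the supply at a resonant frequency $kq$ by redistributing the phases, with no change in the price. This requires a division by $(\widehat{H_q'})_k$, which takes the place of the vanishing small divisor. A seam keeps these coefficients above a power of $1/|k|$, whereas for smooth $V$ they decay faster than every power.
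\end{remark}

Sections~\ref{subsec:related} and~\ref{subsec:modeling} place the results in context. Section~\ref{sec:single} collects facts about the single-agent problem. Section~\ref{sec:linear} solves the linearized equilibrium problem and is the core of the paper. Theorems~\ref{thm:kam}, \ref{thm:turnpike}, and~\ref{thm:smooth} are proved in Sections~\ref{sec:newton}, \ref{sec:long}, and~\ref{sec:smooth}, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Related work}\label{subsec:related}

The analysis of the model in~\cite{GS,ABGG,WWN,GG} is carried out on a fixed horizon. In~\cite{ABGG}, the finite-horizon problem is related to a constrained version of Mather's minimizing measures. We know of no earlier long-time result for this model with a nonconvex potential.

The closest long-time result that we know is that of Cardaliaguet~\cite{Car}, for first-order mean-field games on the torus with a smoothing, weakly coercive coupling. It gives an energy estimate that is uniform in $T$ and time-averaged convergence of the coupling, but not convergence of the distribution. Like that estimate, our Proposition~\ref{prp:comparison} is a form of the monotonicity argument of Lasry and Lions~\cite{LL}.

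For prescribed periodic forcing, Mather~\cite{Mather} proved Aubry's conjecture that the minimal average action generically has a corner at each rational rotation number. Theorem~\ref{thm:smooth} is an application of this theory and of the Poincar\'e--Melnikov method. For nondegenerate white-in-time forcing, all minimizers approach a single trajectory~\cite{EKMS}. Theorem~\ref{thm:kam} contrasts with both results.

The classical invariant curve theorem~\cite{LM} requires a Diophantine rotation number, and the aperiodic KAM theorems in~\cite{FW,CL} require a perturbation that decays in time. We borrow the substitution $h_\sigma\zeta$ for the Newton correction from Lagrangian KAM theory~\cite{SZ,LM}, and the iteration is that of Nash and Moser~\cite{Moser66,Ham}. The price acts as an infinite-dimensional analogue of Moser's modifying terms~\cite{Moser67}. The new ingredient is Proposition~\ref{prp:linear}, which shows that the constraint~\eqref{eq:clearing} makes the linearized problem solvable at all frequencies with a fixed loss of derivatives.

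\subsection{Modeling considerations}\label{subsec:modeling}

A periodic potential describes a preference for holding whole lots of a divisible asset. Costs that are specified by a formula on one lot and then repeated typically have a seam. The gap $c_+-c_-$ in Theorem~\ref{thm:smooth} is a long-run bid--ask spread: an outside seller of any small constant flow receives on average at most $c_-$, while an outside buyer pays at least $c_+$. Negative supplies reduce to positive ones by the reflection $z\mapsto-z$. We do not treat reference supplies that change sign.

\section{Analysis of the single-agent problem}\label{sec:single}

The letters $c,C$ denote positive constants that may change from line to line. We begin with the profiles. By~\eqref{eq:profile}, $H_q(\sigma)$ is smooth on $(0,\infty)\times[0,1]$, and $q^2H_q''=V'(H_q)$.

\begin{lemma}\label{lma:profile}
If $V$ has a seam of order $m$ and $K$ is a compact set of nondegenerate rates, then $H_q\in C^m(\R)$ and
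\begin{equation}\label{eq:lower}
|(\widehat{H_q'})_k|\geq c(1+|k|)^{-m-1},\qquad q\in K,\ k\in\Z.
\end{equation}
If $V$ has exactly one minimum point in $\T$, then there are at most countably many degenerate rates. If such a $V$ also has a seam, they do not accumulate in $(0,\infty)$.
\end{lemma}

\begin{proof}
Suppose that there is a seam. The equation $q^2H_q''=V'(H_q)$ shows that $H_q\in C^m(\R)$, and that the jump $j_q$ of $H_q^{(m+1)}$ is $q^{-2}H_q'(0)^{m-1}$ times the jump of $V^{(m)}$. Thus $j_q\neq0$. Integration by parts gives
\[
|(\widehat{H_q'})_k|=|j_q|(2\pi|k|)^{-m-1}+O(|k|^{-m-2}),
\]
locally uniformly in $q$. So on any compact set of rates,~\eqref{eq:lower} holds for all but finitely many $k$. On $K$, the remaining $k$ are covered by nondegeneracy and continuity.

For the other assertions, it now suffices to show that each coefficient has isolated zeros as a function of $q$. We have
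\[
(\widehat{H_q'})_k=\int_0^1e^{-2\pi ikH_q^{-1}(z)}dz,\qquad (H_q^{-1})'(z)=\frac{q}{\sqrt{2(E(q)+V(z))}},
\]
which is real analytic in $E=E(q)\in(-\min V,\infty)$. Let $z_0$ be the minimum point. As $E\downarrow-\min V$, we have $q\to0$ because $V\in C^2$. Hence $(H_q^{-1})'\to0$ locally uniformly in $(z_0,z_0+1)$, and $|(\widehat{H_q'})_k|\to1$. The coefficient is therefore not identically zero.
\end{proof}

Given a reference price $\bar\omega$ and a function $\bar\phi(t,x)$, we define the \emph{regret} of a curve $y$ on $[t_1,t_2]$ by
\begin{equation}\label{eq:regret}
R(y)=\int_{t_1}^{t_2}\Big[\frac{\dot y^2}{2}+V(y)+\bar\omega\dot y\Big]dt+\bar\phi(t_2,y(t_2))-\bar\phi(t_1,y(t_1)).
\end{equation}
The next lemma is the classical Weierstrass formula for a field of extremals.

\begin{lemma}\label{lma:calibration}
Let $(\bar\omega,z)$ be a foliated equilibrium, and define $U$ by $U(t,z(t,\theta))=\dot z(t,\theta)$. There is a function $\bar\phi$, $1$-periodic in $x$, with $\bar\phi_x=-U-\bar\omega$ and
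\[
R(y)=\frac12\int_{t_1}^{t_2}|\dot y-U(t,y)|^2dt .
\]
In particular, each $z(\cdot,\theta)$ solves~\eqref{eq:agent} for the price $\bar\omega$ and the terminal cost $\bar\phi(T,\cdot)$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:pendulum} reads $U_t+UU_x=V'-\dot{\bar\omega}$. This is the compatibility condition for the system $\bar\phi_x=-U-\bar\omega$, $\bar\phi_t=U^2/2-V$. By~\eqref{eq:foliated}, $\int_0^1U\,dx=-\bar\omega$, so $\bar\phi$ is periodic in $x$. Inserting $\frac{d}{dt}\bar\phi(t,y)=U^2/2-V-(U+\bar\omega)\dot y$ in~\eqref{eq:regret} gives the formula.
\end{proof}

Finally, we compare an equilibrium with an arbitrary family of trajectories.

\begin{proposition}\label{prp:comparison}
Let $\omega$ be an equilibrium price for $\tilde Q\in L^2(0,T)$, with trajectories $Z$. Let $\bar\omega\in L^2(0,T)$, and let $\bar\phi$ be $1$-periodic and $\bar C$-Lipschitz in $x$. Let $Y$ be a random curve with $\E\int_0^T\dot Y^2dt<\infty$, and let $\rho_Y(t)$ be the law of $Y(t)$ on $\T$. Then for $0\leq t_1<t_2\leq T$
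\begin{equation}\label{eq:comparison}
\E R(Z)-\E R(Y)+\int_{t_1}^{t_2}(\omega-\bar\omega)(\tilde Q-\E\dot Y)\,dt\leq C\sum_{i=1}^2\mathbf d_1(\rho(t_i),\rho_Y(t_i)),
\end{equation}
where $C=\bar C+1+\sup|V''|+\sup|g''|$.
\end{proposition}

\begin{proof}
Let $\phi(t,x)$ be the value of~\eqref{eq:agent} started from $x$ at time $t$. It is $1$-periodic and continuous in $x$, and it is attained at some curve $y$; see~\cite[Section 2]{WWN}. Test $\phi(t,x\pm\eta)$ with $y\pm\eta\chi$, where $\chi(t')=\max\{1-(t'-t),0\}$. The terms linear in $\eta$ cancel, including those with the price, so
\[
\phi(t,x+\eta)+\phi(t,x-\eta)-2\phi(t,x)\leq(1+\sup|V''|+\sup|g''|)\,\eta^2 .
\]
A continuous $1$-periodic function with second derivative at most $C'$ is $C'$-Lipschitz. Hence $\psi=\phi-\bar\phi$ is $C$-Lipschitz in $x$.

By dynamic programming, every curve $y$ satisfies
\[
R(y)+\int_{t_1}^{t_2}(\omega-\bar\omega)\dot y\,dt\geq\psi(t_1,y(t_1))-\psi(t_2,y(t_2)),
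\]
with equality for $y=Z$. Take expectations for $Z$ and for $Y$, and subtract.
\end{proof}

\section{Analysis of the linearized equilibrium problem}\label{sec:linear}

For a function $F(t,\sigma)$ on the strip, we write $\av F=\int_0^1F\,d\sigma$ and $\hat F_k=\av{Fe^{-2\pi ik\sigma}}$. Let
\[
\cP^j=\{F\in C_b^\infty(\R\times[0,1]):\ \partial_\sigma^iF(t,0)=\partial_\sigma^iF(t,1)\text{ for all }t\text{ and all }i\leq j\}.
\]
We also regard elements of $\cP^j$ as functions on $\R\times\T$. We use three elementary facts.
\begin{enumerate}
\item[(P1)] If $F\in\cP^{j-1}$, $G\in\cP^j$, and $G(t,0)=0$, then $FG\in\cP^j$. This follows from the Leibniz rule.
\item[(P2)] If $F\in\cP^0$ and $F_t+F_\sigma\in\cP^j$, then $F\in\cP^{j+1}$. Indeed, the jumps $J_i(t)$ of $\partial_\sigma^iF$ satisfy $J_0=0$ and $J_{i+1}=-\dot J_i$ for $i\leq j$.
\item[(P3)] If $F\in\cP^{m-1}$, then $|\hat F_k|\leq C\|F\|_{m+1}(1+|k|)^{-m-1}$. This follows by integration by parts, and uses only $m+1$ derivatives on the strip.
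\end{enumerate}

We also need a form of Parseval's identity with variable coefficients.

\begin{lemma}\label{lma:parseval}
Let $y=(y_k)_{k\in\Z}$ be an $H^1$ function with values in $\ell^2$, and put $Y(x)=\sum_ky_k(x)e^{\pm2\pi ikx}$, with a fixed sign. On an interval $I$ of length one,
\begin{equation}\label{eq:parseval_loc}
\big|\,\|Y\|_{L^2(I)}-|y(x_0)|_{\ell^2}\big|\leq\|y'\|_{L^2(I;\ell^2)},\qquad x_0\in I.
\end{equation}
On the whole line,
\begin{equation}\label{eq:parseval}
\big|\,\|Y\|_{L^2(\R)}-\|y\|_{L^2(\R;\ell^2)}\big|\leq\|y'\|_{L^2(\R;\ell^2)}.
\end{equation}
\end{lemma}

\begin{proof}
Write $y(x)=y(x_0)+\int_{x_0}^xy'$. Parseval's identity and Minkowski's integral inequality give~\eqref{eq:parseval_loc}. To obtain~\eqref{eq:parseval}, take the $L^2(I)$ norm in $x_0$ and then the $\ell^2$ norm over the intervals $I=[j,j+1]$.
\end{proof}

\begin{proposition}\label{prp:linear}
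There is an integer $r_0=r_0(m)\geq m+3$, and for each $\Lambda\geq1$ a number $\delta>0$, with the following property. Let $n\in C_b^\infty(\R)$ and $b\in\cP^{m-1}$. Put $\cD=\partial_t+n\partial_\sigma$ and $A_j=1+\|n\|_j+\|b\|_j$, and assume that
\begin{equation}\label{eq:hyp}
\av b=1,\quad n,b\geq\frac1\Lambda,\quad A_{r_0}\leq\Lambda,\quad |\hat b_k(t)|\geq\frac{(1+|k|)^{-m-1}}{\Lambda},\quad\|\partial_tb\|_{m+2}\leq\delta.
\end{equation}
Then for every $G\in\cP^{m-2}$ the system
\begin{equation}\label{eq:linear}
\cD(b^2\cD\zeta)+b\mu=bG,\qquad\av{b\zeta}=0
\end{equation}
has a unique solution $(\zeta,\mu)\in\cP^m\times C_b^\infty(\R)$, and
\begin{equation}\label{eq:tame}
\|\zeta\|_j+\|\mu\|_j\leq C(j,m,\Lambda)\big(\|G\|_{j+r_0}+A_{j+r_0}\|G\|_{r_0}\big),\qquad j\geq0.
\end{equation}
\end{proposition}

\begin{proof}
We call a bound of the form~\eqref{eq:tame} \emph{tame}. By the interpolation inequalities~\cite[Section II.2]{Ham}, tame bounds are preserved, with a larger $r_0$, under composition, differentiation, and multiplication by smooth functions of $n$, $b$, and their derivatives. We enlarge $r_0$ in this way finitely many times.

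Introduce the clock $x=\int_0^tn$. Since $\partial_x=n^{-1}\partial_t$, this change of variable and its inverse preserve tame bounds. Put $D=\partial_x+\partial_\sigma$, $a=nb^2$, and $F=bG/n$, and rename $\mu/n$ as $\mu$. Then~\eqref{eq:linear} becomes
\begin{equation}\label{eq:linear_x}
\cL_{a,b}(\zeta,\mu):=\big(D(aD\zeta)+b\mu,\ \av{b\zeta}\big)=(F,0)\qquad\text{on }\R\times\T.
\end{equation}
Expand $\zeta=\sum_k\zeta_k(x)e^{2\pi ik(\sigma-x)}$, so that $D\zeta$ has the coefficients $\zeta_k'$. Let $X$ be the Hilbert space of real distributions with finite norm
\[
\|\zeta\|_X^2=\|D\zeta\|_{L^2}^2+\sum_k(1+|k|)^{-2m}\|\zeta_k\|_{L^2(\R)}^2 .
\]
We divide the rest of the argument into four claims.

\medskip\noindent\textit{Claim 1.} For every $b\in\cP^{m-1}$ we have $\|\av{b\zeta}\|_{H^1(\R)}\leq C\|b\|_{m+3}\|\zeta\|_X$. Under~\eqref{eq:hyp} with $\delta$ small, we also have
\begin{equation}\label{eq:coercive}
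\|\zeta\|_X\leq C\big(\|D\zeta\|_{L^2}+\|\av{b\zeta}\|_{H^1(\R)}\big).
\end{equation}

\begin{proof}[Proof of Claim 1]
By density we may assume that only finitely many $\zeta_k$ are nonzero. Since $\av{b\zeta}=\sum_k\hat b_{-k}\zeta_ke^{-2\pi ikx}$, we have
\[
(1+\partial_x)\av{b\zeta}=\av{bD\zeta}+\sum_kc_k\zeta_ke^{-2\pi ikx},\qquad c_k=(1-2\pi ik)\hat b_{-k}+\hat b_{-k}'.
\]
The $L^2$ norm of the left side is $\|\av{b\zeta}\|_{H^1}$. We apply~\eqref{eq:parseval} with $y_k=c_k\zeta_k$. By (P3), $|c_k|+|c_k'|\leq C\|b\|_{m+3}(1+|k|)^{-m}$, which gives the upper bound.

Under~\eqref{eq:hyp}, we apply (P3) to $b_x$ and $b_{xx}$ and find, for small $\delta$,
\[
|c_k|\geq c(1+|k|)^{-m},\qquad|c_k'|\leq C\delta(1+|k|)^{-m}.
\]
Hence~\eqref{eq:parseval} yields
\[
c\Big(\sum_k(1+|k|)^{-2m}\|\zeta_k\|_{L^2}^2\Big)^{1/2}\leq\|\av{b\zeta}\|_{H^1}+C\|D\zeta\|_{L^2}+C\delta\|\zeta\|_X .
\]
For small $\delta$ the last term can be absorbed.
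\end{proof}

Put $|F|_j=\sum_{i\leq j}\|\partial_x^iF\|_{L^2(\R\times\T)}$, and let $\cH$ be the space on which all these norms are finite.

\medskip\noindent\textit{Claim 2.} For $F\in\cH$, equation~\eqref{eq:linear_x} has a unique solution in $X\times H^{-1}(\R)$. Moreover, $\zeta,D\zeta,\mu\in\cH$, with tame bounds in the norms $|\cdot|_j$.

\begin{proof}[Proof of Claim 2]
By Claim 1, $\cL_{a,b}$ maps $X\times H^{-1}$ to $X^*\times H^1$. It depends linearly on $(a,b)$ and has norm at most $C(\|a\|_0+\|b\|_{m+3})$.

Since $\av b=1$, the map $B\zeta=\av{b\zeta}$ has a bounded right inverse, namely the inclusion of $H^1(\R)$ in $X$. By~\eqref{eq:coercive}, the form $\iint a|D\zeta|^2$ is coercive on $\ker B$. We use the right inverse to meet the constraint, and the Lax--Milgram theorem on $\ker B$ to determine $\zeta$. The remaining functional vanishes on $\ker B$, so it equals $B^*\mu=b\mu$ for a unique $\mu\in H^{-1}$. Thus $\cL_{a,b}$ is an isomorphism, and its inverse is bounded in terms of $m$ and $\Lambda$.

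At the mode $e^{2\pi i(\xi x+k\sigma)}$, the squared norm of $X$ has the weight
\[
4\pi^2(\xi+k)^2+(1+|k|)^{-2m}\geq c(1+|\xi|)^{-2m}.
\]
Hence translations in $x$ are isometries of $X$, and
\begin{equation}\label{eq:embed}
\|\zeta\|_{L^2}\leq C\sum_{i\leq m}\|\partial_x^i\zeta\|_X,\qquad\|F\|_{X^*}\leq C|F|_m .
\end{equation}
Conjugating $\cL_{a,b}$ by a translation translates $a$ and $b$, and the result depends smoothly on the shift in operator norm. So all $x$-derivatives of $W=(\zeta,\mu)$ lie in $X\times H^{-1}$, and
\[
\cL_{a,b}\,\partial_x^jW=(\partial_x^jF,0)-\sum_{i=1}^j\binom ji\cL_{\partial_x^ia,\partial_x^ib}\,\partial_x^{j-i}W .
\]
Here $\partial_x^ib\in\cP^{m-1}$, so the $i$-th operator has norm at most $CA_{i+m+3}$. Interpolation gives $A_{i+m+3}A_{i'+m+3}\leq CA_{i+i'+m+3}$, and by induction
\[
\|\partial_x^jW\|_{X\times H^{-1}}\leq C\sum_{i=0}^jA_{i+m+3}|F|_{j-i+m}\leq C\big(|F|_{j+m}+A_{j+m+3}|F|_m\big).
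\]
Together with~\eqref{eq:embed}, this proves the claim.
\end{proof}

\noindent\textit{Claim 3.} For $F\in\cP^{m-2}$, equation~\eqref{eq:linear_x} has exactly one solution such that $\zeta$, $D\zeta$, and $\mu$ belong to $\sqrt{1+x^2}\,\cH$. The $L^2$ norms of their $x$-derivatives on $[x_0-1,x_0+1]\times\T$ obey tame bounds in terms of the norms $\|F\|_j$, uniformly in $x_0$.

\begin{proof}[Proof of Claim 3]
For a function $\chi(x)$ we have
\[
\cL_{a,b}(\chi W)=\chi\cL_{a,b}W+(\Gamma_\chi\zeta,0),\qquad\Gamma_\chi\zeta=2a\chi'D\zeta+D(a\chi')\zeta .
\]
Take $\chi=(1+(x-x_0)^2)^{1/2}$. Then $|F/\chi|_j\leq C\|F\|_j$, and all derivatives of $\chi$ of positive order are bounded, uniformly in $x_0$. Apply Claim 2 twice to define
\[
W_1=(\zeta_1,\mu_1)=\cL_{a,b}^{-1}(F/\chi,0),\qquad W_2=\cL_{a,b}^{-1}(\Gamma_\chi\zeta_1,0).
\]
Then $W=\chi W_1-W_2$ is a solution in the stated class, and it obeys the stated bounds near $x_0$.

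It remains to prove uniqueness, which also shows that $W$ does not depend on $x_0$. Let $W$ be a solution in the class with $F=0$. Put $\chi_R(x)=\chi_1(x/R)$, where $\chi_1\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. The derivatives of $\chi_R$ of positive order are $O(1/R)$ and are supported in $R\leq|x|\leq2R$. Hence $|\Gamma_{\chi_R}\zeta|_j\to0$ for every $j$ as $R\to\infty$. By Claim 2, $\chi_RW\to0$, so $W=0$.
\end{proof}

\noindent\textit{Claim 4.} This solution lies in $\cP^m\times C_b^\infty(\R)$ and obeys tame bounds in the norms $\|\cdot\|_j$.

\begin{proof}[Proof of Claim 4]
For $\mu$ this is the Sobolev embedding. With $\Pi=aD\zeta$, we have
\begin{equation}\label{eq:system}
\zeta_\sigma=\Pi/a-\zeta_x,\qquad\Pi_\sigma=F-b\mu-\Pi_x
\end{equation}
as distributions on $\R\times\T$. So every $x$-derivative of $\zeta$ and $\Pi$ lies in $H^1((x_0-1,x_0+1);H^1(\T))$. It is therefore continuous on $\R\times\T$, with a tame bound on its supremum.

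On the open strip we differentiate~\eqref{eq:system} repeatedly. This expresses a mixed derivative of order $j$ as a sum of terms of the following kind: a product of derivatives of $1/a$ and $b$ of total order $i$, times a derivative of $F$ or an $x$-derivative of $\zeta$, $\Pi$, or $\mu$ of order at most $j-i$. Interpolation gives the tame bounds, and in particular $\zeta,\Pi\in\cP^0$.

Since $D\Pi=F-b\mu\in\cP^{m-2}$, (P2) gives $\Pi\in\cP^{m-1}$. Then $D\zeta=\Pi/a\in\cP^{m-1}$, and (P2) gives $\zeta\in\cP^m$.
\end{proof}

Returning to the variable $t$, we obtain existence and~\eqref{eq:tame}. Uniqueness follows from Claim 3.
\end{proof}

\section{A Newton scheme for foliated equilibria}\label{sec:newton}

In this section $V,K,Q$ are as in Theorem~\ref{thm:kam}. We take $r=r_0+2$ and $s=32r$, and assume $\epsilon\leq1$. Constants depend only on $V$ and $K$. The unknown belongs to
\[
\cW=\{w=(u,f)\in\cP^m\times C_b^\infty(\R):\ u(t,0)=0\}.
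\]
With $w\in\cW$ we associate
\begin{equation}\label{eq:Phi}
\begin{gathered}
h=H_{Q(t)}(\sigma)+u,\qquad b=h_\sigma,\qquad n=Q-\partial_t\av h,\qquad\cD=\partial_t+n\partial_\sigma,\\
\Phi(w)=\cD^2h-V'(h)+f .
\end{gathered}
\end{equation}
Since $\av b=1$, the choice of $n$ gives $\av{\cD h}=Q$. Thus market clearing is built in, and we have to solve $\Phi(w)=0$.

We work in a ball $\|w\|_{3r}\leq\delta_1$. If $\delta_1$ and $\epsilon_0$ are small, then~\eqref{eq:hyp} holds in this ball with a fixed $\Lambda$, by~\eqref{eq:lower} and by (P3) applied to $u_\sigma$. In particular, $h(t,\cdot)$ maps $[0,1]$ onto itself, so only the smooth function $V|_{[0,1]}$ enters~\eqref{eq:Phi}. Hence $\Phi(w)\in\cP^{m-2}$. As $\Phi$ is of second order, the usual product and composition estimates give, for $w$ and $w+v$ in the ball,
\begin{equation}\label{eq:Phi_bounds}
\begin{gathered}
\|\Phi(0)\|_r\leq C_0\epsilon,\qquad\|\Phi(w)\|_j\leq C(1+\|w\|_{j+r})\quad(j+r\leq s),\\
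\|\Phi'(w)v\|_r\leq C\|v\|_{2r},\qquad\|\Phi(w+v)-\Phi(w)-\Phi'(w)v\|_r\leq C\|v\|_{2r}^2 .
\end{gathered}
\end{equation}
The bound on $\Phi'(w)v$ holds for all $v\in\cW$.

\begin{lemma}\label{lma:inverse}
For $G\in\cP^{m-2}$, let $(\zeta,\mu)$ solve~\eqref{eq:linear}. Put $\zeta_0(t)=\zeta(t,0)$ and $\Psi(w)G=(b(\zeta-\zeta_0),\mu)$. Then $\Psi(w)G\in\cW$, and
\begin{gather}
\|\Psi(w)G\|_j\leq C\big(\|G\|_{j+r}+\|w\|_{j+r}\|G\|_r\big)\qquad(j+r\leq s),\label{eq:Psi}\\
\Phi'(w)\Psi(w)G=G+(\zeta-\zeta_0)\,\partial_\sigma\Phi(w).\label{eq:approx}
\end{gather}
\end{lemma}

\begin{proof}
Membership in $\cW$ follows from (P1), and~\eqref{eq:Psi} from~\eqref{eq:tame}. The variation $b(\zeta-\zeta_0)$ of $h$ has average $-\zeta_0$, so the variation of $n$ is $\dot\zeta_0$. The variation of $\cD^2h$ is therefore
\[
\cD^2\big(b(\zeta-\zeta_0)\big)+2\dot\zeta_0\cD b+\ddot\zeta_0b=\cD^2(b\zeta)-\zeta_0\cD^2b=b^{-1}\cD(b^2\cD\zeta)+(\zeta-\zeta_0)\cD^2b .
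\]
The other terms of $\Phi$ contribute $-V''(h)b(\zeta-\zeta_0)+\mu$. Since $\partial_\sigma$ commutes with $\cD$, we have $\partial_\sigma\Phi(w)=\cD^2b-V''(h)b$. Now~\eqref{eq:approx} follows from~\eqref{eq:linear}.
\end{proof}

We also need smoothing operators $S_\lambda\colon\cW\to\cW$, $\lambda\geq1$, that commute with time translations and satisfy
\begin{equation}\label{eq:smoothing}
\|S_\lambda v\|_j\leq C\lambda^{j-i+r}\|v\|_i,\qquad\|v-S_\lambda v\|_i\leq C\lambda^{i-j+r}\|v\|_j\qquad(i+r\leq j).
\end{equation}
To construct them, extend $u$ in $\sigma$ to $\R^2$ by Seeley's operator~\cite{Seeley}. Convolve $u$ and $f$ at scale $1/\lambda$ with Schwartz kernels whose Fourier transforms equal $1$ near the origin, and restrict to the strip. Finally, apply to the first component the projection
\[
u\mapsto u-u(t,0)-\sum_{i=0}^m\big(\partial_\sigma^iu(t,1)-\partial_\sigma^iu(t,0)\big)\frac{B_{i+1}(\sigma)-B_{i+1}(0)}{(i+1)!},
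\]
where $B_i$ are the Bernoulli polynomials. This projection restores the conditions that define $\cW$, fixes functions that satisfy them, and loses only $m\leq r$ derivatives.

\begin{proof}[Proof of Theorem~\ref{thm:kam}]
If $\epsilon=0$, then $\Phi(0)=0$. Otherwise define $\lambda_0$ by $\lambda_0^{-13r}=C_0\epsilon$, put $\lambda_{j+1}=\lambda_j^{3/2}$, and iterate
\[
w_0=0,\qquad v_j=-\Psi(w_j)\Phi(w_j),\qquad w_{j+1}=w_j+S_{\lambda_j}v_j .
\]
Let $\beta_j=\|\Phi(w_j)\|_r$ and $M_j=1+\|w_j\|_s$. We show by induction that, for small $\epsilon_0$, the iterates stay in the ball and
\begin{equation}\label{eq:induction}
\beta_j\leq\lambda_j^{-13r},\qquad M_j\leq\lambda_j^{7r}.
\end{equation}
This holds for $j=0$. Assume it up to $j$, and write $\lambda=\lambda_j$. By~\eqref{eq:Phi_bounds} and~\eqref{eq:Psi}, we have $\|v_j\|_0\leq C\beta_j$ and $\|v_j\|_{s-2r}\leq CM_j$. Hence~\eqref{eq:smoothing} gives
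\[
\|w_{j+1}-w_j\|_{3r}\leq C\lambda^{4r}\beta_j\leq C\lambda^{-9r},\qquad M_{j+1}\leq C\lambda^{3r}M_j\leq C\lambda^{10r}\leq\lambda_{j+1}^{7r}.
\]
Summing the first bound, we get $\|w_{j+1}\|_{3r}\leq C\lambda_0^{-9r}\leq C\sqrt\epsilon\leq\delta_1$.

Next, $\Phi(w_{j+1})$ is the sum of three terms. The first is the Taylor remainder, whose norm $\|\cdot\|_r$ is at most $C\|S_\lambda v_j\|_{2r}^2\leq C\lambda^{6r}\beta_j^2$. The second is $\Phi'(w_j)(S_\lambda v_j-v_j)$, whose norm is at most $C\lambda^{5r-s}M_j$. The third is $\Phi(w_j)+\Phi'(w_j)v_j$. By~\eqref{eq:approx} and~\eqref{eq:tame}, its norm is at most $C\|\Phi(w_j)\|_{2r}^2$. We have $\|\Phi(w_j)\|_{2r}\leq C$, and by interpolation also
\[
\|\Phi(w_j)\|_{2r}\leq C(\lambda^r\beta_j+\lambda^{3r-s}M_j).
\]
So the third term is bounded by $C(\lambda^{2r}\beta_j^2+\lambda^{3r-s}M_j)$. Altogether,
\[
\beta_{j+1}\leq C\big(\lambda^{6r}\beta_j^2+\lambda^{5r-s}M_j\big)\leq C\lambda^{-20r}\leq\lambda_{j+1}^{-13r},
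\]
which proves~\eqref{eq:induction}.

The iterates converge in $\|\cdot\|_{3r}$ to some $w=(u,f)$ with $\Phi(w)=0$ and $\|w\|_{3r}\leq C\sqrt\epsilon$. The matching conditions pass to the limit, so $h(t,\sigma+1)=h(t,\sigma)+1$ extends $h$ to a function in $C^m(\R^2)$. Put $N(t)=\int_0^tn$ and $z(t,\theta)=h(t,\theta+N(t))$. Then $z_\theta>0$, $\ddot z=V'(z)-f$, and $\int_0^1\dot z\,d\theta=\av{\cD h}=Q$. Define $\omega^Q$ by the second formula in~\eqref{eq:foliated}. Then
\[
\dot\omega^Q=-\int_0^1(V'(z)-f)z_\theta\,d\theta-\int_0^1\dot z\dot z_\theta\,d\theta=f,
\]
so $(\omega^Q,z)$ is a foliated equilibrium. The bound on $w$ and the identity $p(q)=q\av{(H_q')^2}$ give~\eqref{eq:close}.

If $Q$ is $P$-periodic, then so is every iterate, by the uniqueness in Proposition~\ref{prp:linear}. Hence $h$, $n$, and $\omega^Q=-\av{b\,\cD h}$ are $P$-periodic, and $N(t+P)-N(t)=\int_0^PQ\,dt$.
\end{proof}

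\section{Analysis of long-horizon equilibria}\label{sec:long}

A foliation provides useful competitors in Proposition~\ref{prp:comparison}. Sliding all agents across the leaves changes the total demand at a quadratic cost, and it leaves their distribution on $\T$ unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:turnpike}]
Write $z=z^Q$, and take $U,\bar\phi$ from Lemma~\ref{lma:calibration} with $\bar\omega=\omega^Q$. By~\eqref{eq:close}, the functions $\bar\phi_x$, $\dot z_\theta$, $z_\theta$, and $1/z_\theta$ are bounded, and $\dot N\geq1/L$ with $L=2/\min K$. Put
\[
e=\omega-\omega^Q,\qquad\kappa(t)=\int_0^1z_\theta^2\,d\theta,\qquad\mathcal E(t)=\E|\dot Z-U(t,Z)|^2+\frac{e(t)^2}{\kappa(t)},
\]
and let $d(t)=\mathbf d_1(\rho(t),\rho^Q(t))\leq1$.

\medskip\noindent\textit{Claim 1.} For $0\leq t_1<t_2\leq T$,
\begin{equation}\label{eq:energy}
\frac12\int_{t_1}^{t_2}\mathcal E\,dt+\int_{t_1}^{t_2}e\,(\tilde Q-Q)\,dt\leq C\big(d(t_1)+d(t_2)\big).
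\end{equation}

\begin{proof}[Proof of Claim 1]
Let $Y(t)=z(t,\theta+\Delta(t))$, where $\theta$ is uniform on $[0,1]$ and $\dot\Delta=-e/\kappa$. Then $\rho_Y=\rho^Q$ and $\dot Y-U(t,Y)=\dot\Delta z_\theta$. Hence $\E\dot Y=Q-e/\kappa$ and $\E R(Y)=\frac12\int_{t_1}^{t_2}e^2/\kappa\,dt$. Insert these in~\eqref{eq:comparison}.
\end{proof}

Taking $t_1=0$, $t_2=T$ and using Young's inequality, we obtain~\eqref{eq:L2}. From now on $\tilde Q=Q$, so that $\int_0^T\mathcal E\,dt\leq C$. Put $\gamma=1/(2m+2)$.

\medskip\noindent\textit{Claim 2.} For $0\leq t_0\leq T-L$,
\begin{equation}\label{eq:observe}
d(t_0)\leq C\Big(\int_{t_0}^{t_0+L}\mathcal E\,dt\Big)^{\gamma}.
\end{equation}

\begin{proof}[Proof of Claim 2]
Define the phase $\Theta$ by $Z(t)=z(t,\Theta(t))$. Then $|\dot\Theta|\leq C|\dot Z-U(t,Z)|$. Let $\nu$ be the law of $\Theta(t_0)$ on $\T$ minus the Lebesgue measure. Both populations clear the market, so
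\[
O(t):=\int_\T\dot z(t,\theta)\,d\nu(\theta)=\E\big[\dot z(t,\Theta(t_0))-\dot z(t,\Theta(t))\big]+\E\big[U(t,Z)-\dot Z\big].
\]
Consequently, $\int_{t_0}^{t_0+L}O^2dt\leq C\int_{t_0}^{t_0+L}\mathcal E\,dt$.

On the other hand, with $v=h_t+\dot Nh_\sigma$ we have
\[
O(t)=\sum_k\hat v_k(t)\,\hat\nu_{-k}\,e^{2\pi ikN(t)}.
\]
The function $v$ is of class $C^{m-1}$ on $\R\times\T$, and $\|v-QH_Q'\|_{m+2}\leq C\sqrt\epsilon$. By~\eqref{eq:lower} and (P3),
\[
|\hat v_k|\geq c(1+|k|)^{-m-1},\qquad|\partial_t\hat v_k|\leq C\sqrt\epsilon\,(1+|k|)^{-m-1}.
\]
Apply~\eqref{eq:parseval_loc} in the variable $x=N(t)$ on $[N(t_0),N(t_0)+1]$. For small $\epsilon_0$ it gives
\[
\|\nu\|_{H^{-m-1}(\T)}^2\leq C\int_{t_0}^{t_0+L}O^2dt\leq C\int_{t_0}^{t_0+L}\mathcal E\,dt .
\]
Mollifying a $1$-Lipschitz function $\psi$ on $\T$ at scale $\lambda$, we find $\int\psi\,d\nu\leq C(\lambda+\lambda^{-m}\|\nu\|_{H^{-m-1}})$. Optimizing in $\lambda$ gives $\int\psi\,d\nu\leq C\|\nu\|_{H^{-m-1}}^{1/(m+1)}$. Since $z(t_0,\cdot)$ is Lipschitz,~\eqref{eq:observe} follows.
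\end{proof}

By the proof of~\cite[Theorem 3.3]{WWN}, $\omega+Q$ has the derivative $\E V'(Z)$. Likewise, $\omega^Q+Q$ has the derivative $\int_0^1V'(z)\,d\theta$. Thus $|\dot e|\leq2\sup|V'|$. Together with~\eqref{eq:L2} and $T\geq1$, this gives $|e|\leq C$, and also $|e(t)|^3\leq C\int_t^{t+1}e^2$ for $t\leq T-1$.

It remains to prove~\eqref{eq:pointwise} when $\tau=\min\{t,T-t\}\geq4L+4$. By averaging, there are $t_1\in[0,\tau/2]$ and $t_2\in[T-\tau/2,T-L]$ with $\int_{t_i}^{t_i+L}\mathcal E\leq C/\tau$. The interval $[t_1,t_2]$ contains $[t,t+L+1]$, so~\eqref{eq:energy} and~\eqref{eq:observe} yield
\[
\int_t^{t+L+1}\mathcal E\leq C\tau^{-\gamma}.
\]
Hence $d(t)\leq C\tau^{-\gamma^2}$ by~\eqref{eq:observe}, and $|e(t)|\leq C\tau^{-\gamma/3}\leq C\tau^{-\gamma^2}$.
\end{proof}

\section{Smooth potentials}\label{sec:smooth}

We recall three facts from Aubry--Mather theory. Let $V$ be smooth, let $\varpi$ be smooth and $P$-periodic, and put $L_c=\dot z^2/2+V(z)+(c+\varpi(t))\dot z$. Let $\mathcal Z$ be the set of minimizers of $\int_0^PL_0\,dt$ among curves with $z(t+P)=z(t)+1$. Let $a(c)$ be the least average of $L_c$ over probability measures on $(\R/P\Z)\times\T\times\R$ that are invariant under the Euler--Lagrange flow.
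\begin{enumerate}
\item[(M1)] If the graphs of the curves in $\mathcal Z$ do not cover the plane, then for all $c$ in some nonempty open interval the minimizing invariant measures of $L_c$ are exactly the invariant measures carried by $\mathcal Z$~\cite{Mather,Ban88,Ban94}.
\item[(M2)] Call a probability measure \emph{closed} if it has a finite second moment in $\dot z$ and annihilates $\psi_t+\psi_z\dot z$ for every smooth periodic $\psi(t,z)$. A closed measure for which the average of $L_c$ is at most $a(c)$ is invariant and minimizing~\cite{Mane,BerY}.
\item[(M3)] There is a Lipschitz function $\bar\phi$, with $\bar\phi+a(c)t$ periodic in $t$ and $x$, such that the regret~\eqref{eq:regret} for $\bar\omega=c+\varpi$ is nonnegative and vanishes on the orbits in the supports of minimizing measures~\cite{BerP}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $P=1/q$, and denote by $b_k\neq0$ the Fourier coefficients of $H_q'$. They decay faster than every power, so we can fix $J\geq1$ such that
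\begin{equation}\label{eq:J}
q\sum_{l\neq0}(1+2\pi qJ|l|)^s\,|b_{lJ}|<\epsilon .
\end{equation}
Take $\varpi(t)=\delta\cos(2\pi Jqt)$ with $\delta>0$ small.

\medskip\noindent\textit{Claim.} Modulo integers, $\mathcal Z$ consists of $J$ curves $z_1,\dots,z_J$. As $\delta\to0$, they converge with all derivatives to $H_q(\theta_0+j/J+qt)$, $j=1,\dots,J$, for some $\theta_0$.

\begin{proof}[Proof of the Claim]
Put $U_0=\sqrt{2(E(q)+V)}$. For $\delta=0$, the action of a curve with $z(t+P)=z(t)+1$ is
\[
p(q)-PE(q)+\frac12\int_0^P|\dot z-U_0(z)|^2dt.
\]
Modulo integers, its minimizers form the circle $\{H_q(\theta+qt):\theta\in\T\}$. The second variation at such a minimizer $z$ is $\int_0^P|\dot y-U_0'(z)y|^2dt$. Its kernel is spanned by $\dot z$, so the circle is a nondegenerate critical manifold in $H^1$.

On this circle, the perturbation equals $\delta\operatorname{Re}(b_Je^{2\pi iJ\theta})$. By the Lyapunov--Schmidt reduction, local minimizers near the circle correspond to local minima of a function $\operatorname{Re}(b_Je^{2\pi iJ\theta})+O(\delta)$, with the error measured in $C^2(\T)$. So there are exactly $J$ of them, near points $\theta_0+j/J$.

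As $\delta\to0$, global minimizers approach the circle in $H^1$, by weak compactness and convergence of the actions. Hence they are among these $J$ curves. The time shift by $P/J$ preserves the action and permutes the $J$ curves cyclically, so all of them are global minimizers. Convergence of the derivatives follows from~\eqref{eq:pendulum}.
\end{proof}

Define $Q=\frac1J\sum_j\dot z_j$. As $\delta\to0$, it converges with all derivatives to $q\sum_lb_{lJ}e^{2\pi ilJ(\theta_0+qt)}$. Since $b_0=1$,~\eqref{eq:J} lets us fix $\delta>0$ with $\|Q-q\|_s<\epsilon$.

Choose $c_-<c_+$ in the interval given by (M1). Let $c$ be either of them, let $\bar\omega=c+\varpi$, and take $\bar\phi$ from (M3). Apply Proposition~\ref{prp:comparison} on $[0,T]$, with $Y$ uniformly distributed over $z_1,\dots,z_J$. Since $R(Y)=0$ and $\E\dot Y=Q$, every equilibrium for a supply $\tilde Q$ satisfies
\begin{equation}\label{eq:locked}
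\E R(Z)+\int_0^T(\omega-c-\varpi)(\tilde Q-Q)\,dt\leq C,
\end{equation}
with $C$ independent of $T$. Here $R(Z)\geq0$, and $\varpi$ has mean zero. Taking $\tilde Q=Q+\eta$ with $c=c_-$, and $\tilde Q=Q-\eta$ with $c=c_+$, we obtain (b).

For $\tilde Q=Q$,~\eqref{eq:locked} gives $\frac1T\E\int_0^TL_c(t,Z_T,\dot Z_T)\,dt\leq a(c)+C/T$. Consider the law of $(t,Z_T(t),\dot Z_T(t))$ on $(\R/P\Z)\times\T\times\R$, with $t$ uniform on $[0,T]$. These laws have bounded second moments. Every limit point as $T\to\infty$ is closed and, by lower semicontinuity, has average action at most $a(c)$. By (M2) and (M1), it is carried by $z_1,\dots,z_J$. This proves (a).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For periodic potentials that are smooth on $[0,1]$, the steady flow of agents at a nondegenerate rate survives all small smooth perturbations of the supply exactly when the potential has a seam. In that case the price and the distribution of holdings modulo one forget the initial and terminal data. Without a seam, resonances survive market clearing and produce clusters and a spread.

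Several questions remain open. We do not expect the exponent in~\eqref{eq:pointwise} or the number of derivatives $s$ to be optimal. The proof says nothing about degenerate rates or about supplies that cross zero. It also uses that there is one seam per period, since the contributions of several seams to a Fourier coefficient may cancel. Finally, with several assets the constraint is still a finite set of functions of time, while the resonant frequencies are typically dense. We do not know whether any form of Theorem~\ref{thm:kam} holds there.

\end{document}
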